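# Sharp Limits on the Scaling in Full-Step Interior-Point Algorithms with Transformed Search Directions for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how far the full-step algorithm of Wang and Bai can depart from the Nesterov–Todd scaling. The centering equation is transformed by a smooth function $\psi$ with $\psi''(1)\ne0$, such as Darvay's square root. The start is centered, the barrier update $\theta\le 1/2$ is fixed, and the rank $r$ exceeds a constant depending on $\psi$. For scalings of condition number at most $\kappa$ relative to the Nesterov–Todd scaling, the largest safe update has exact order $\kappa^{-\gamma}/\sqrt r$. Here $\gamma=0$ for linear, $\gamma=2/3$ for second-order cone, and $\gamma=1$ for semidefinite optimization. Without scaling, for fixed $r$ and bounded starting points, the best fixed update gives $\Theta(\varepsilon^{-1/3}\log\frac1\varepsilon)$ iterations, although the classical direction is polynomial for every scaling. Applying the transformation before symmetrizing restores the usual $\sqrt r$ bound for all scalings.

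## 1 Introduction

Symmetric optimization (SO) asks for the minimum of a linear function on an affine section of a symmetric cone. Its best known instances are linear optimization (LO), second-order cone optimization (SOCO), and semidefinite optimization (SDO). A primal–dual interior-point method for SO involves two choices: a scaling of the variables, and the form of the centering equation to which Newton's method is applied.

For the classical centering equation, short-step methods are insensitive to the first choice. Nesterov and Todd [1] introduced the scaling that bears their names (NT). Alizadeh, Haeberly, and Overton [2] (AHO) used no scaling at all. Monteiro [3] proved that a barrier update of order $1/\sqrt r$, where $r$ is the rank, works for SDO with every scaling. Monteiro and Tsuchiya [4] proved this for SOCO, and Schmieta and Alizadeh [5] for all representable symmetric cones.

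The second choice was studied by Darvay [6], who applied an increasing function $\psi$ to both sides of the centering equation of LO. Wang and Bai [7] carried this technique over to SO. They wrote down the direction for an arbitrary scaling and an arbitrary $\psi$, and analyzed it for the NT scaling and $\psi(t)=\sqrt t$. Their closing section raises the question of polynomial bounds for other scalings. Later on, Darvay and Rigó [8] and Asadi et al. [9] treated further transformations over symmetric cones, again with NT steps. Illés, Rigó, and Török [10] and Lee and Yun [11] analyzed whole classes of transformations over the nonnegative orthant. To our knowledge, the question of [7] has remained open.

The purpose of the paper is to answer it with matching upper and lower bounds. We measure a scaling by its condition number relative to the NT scaling. We call a fixed update $\theta\le1/2$ *safe* for a class of problems and scalings iff, from every centered start, all full steps are defined and strictly feasible. Let $\psi$ be three times continuously differentiable with $\psi'>0$ and $\psi''(1)\neq0$, and let $r$ exceed a constant depending on $\psi$. For scalings of condition number at most $\kappa$, the largest safe update has the following order (Theorems 4.1 and 5.1).

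| | arbitrary scalings | one constant scaling |
|---|---|---|
| LO | $r^{-1/2}$ | $r^{-1/2}$ |
| SOCO | $\kappa^{-2/3}r^{-1/2}$ | $\kappa^{-2/3}r^{-1/2}$ |
| SDO and SO | $\kappa^{-1}r^{-1/2}$ | $\kappa^{-2/3}r^{-1/2}$ |

Thus the three problem classes, which share one analysis under the NT scaling, behave differently once it is abandoned. In particular, Monteiro's theorem fails for every power $\psi(t)=t^{(q+1)/2}$, $q\ge0$, other than the identity. Unlike lower bounds such as [12], ours do not come from the shape of the central path. They come from an instability that the transformation creates. We also show that commutative scalings are harmless, and that a modified direction works with every scaling.

The paper is organized as follows. In Sect. 2, we recall Euclidean Jordan algebras and derive a formula for scaled products. Section 3 presents the directions and the algorithm. In Sect. 4, we prove the iteration bounds, and in Sect. 5 we construct problems showing that the conditions on $\theta$ are sharp. Section 6 contains some remarks.

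## 2 Euclidean Jordan Algebras and Scaled Products

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$; see [13]. We write $L(x)y=x\circ y$, $P(x)=2L(x)^2-L(x^2)$, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|x\|=\langle x,x\rangle^{1/2}$. Real functions act on elements through their eigenvalues. The eigenvalues of $L(x)$ are averages of eigenvalues of $x$, so $\|x\circ y\|\le\|x\|\|y\|$. For $x,s\in\operatorname{int}K$, the NT scaling point is the unique $w\in\operatorname{int}K$ with $P(w)s=x$.

**Lemma 2.1** (Proposition 21 and Lemma 30 in [14]) *Let $x,s,u\in\operatorname{int}K$ and $\alpha>0$. The element $P(x^{1/2})s$ has trace $\langle x,s\rangle$, and its eigenvalues do not change when $(x,s)$ is replaced by $(P(u)x,P(u^{-1})s)$. Moreover,*
$$\|P(x^{1/2})s-\alpha e\|\le\|x\circ s-\alpha e\|,$$
*with equality if $x$ and $s$ operator commute.*

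Let $z=\sum z_ic_i\in\operatorname{int}K$ be a spectral decomposition. The Peirce decomposition [13, Theorem IV.2.1] is an orthogonal sum $V=\bigoplus_{i\le j}V_{ij}$, where $V_{ii}=\mathbf Rc_i$ and $V_{ji}:=V_{ij}$. It satisfies $V_{ij}\circ V_{ij}\subset V_{ii}+V_{jj}$ and $V_{ik}\circ V_{kj}\subset V_{ij}$ for $i\ne j$. Spaces with disjoint index sets have product zero. The operator $P(z)$ multiplies $V_{ij}$ by $z_iz_j$. Hence
$$D:=P(z)L(z^{-2})\quad\text{multiplies }V_{ij}\text{ by }\ \tfrac12\Big(\frac{z_i}{z_j}+\frac{z_j}{z_i}\Big).$$
In particular, $De=e$, $\|D^{-1}\|\le1$, and $\|D\|\le\lambda_{\max}(z)/\lambda_{\min}(z)$.

The following lemma is a Jordan-algebraic form of the idea behind the scaling-independent estimates in [3–5].

**Lemma 2.2** *There is an antisymmetric bilinear map $T:V\times V\to V$ with $T(e,\cdot)=0$ and $\|T(a,b)\|\le3\|a\|\|b\|$ such that*
$$P(z)a\circ P(z^{-1})b=D\big(a\circ b+T(a,b)\big).$$

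*Proof* Let $a_{ij}$ and $b_{ij}$ be the Peirce components. For $i\neq j$, put $m_{ij}(a,b):=\sum_ka_{ik}\circ b_{kj}\in V_{ij}$. Then $(a\circ b)_{ij}=m_{ij}(a,b)+m_{ij}(b,a)$. The scaling multiplies the first term by $z_i/z_j$ and the second by $z_j/z_i$. It leaves the components in $V_{ii}$ unchanged. Thus the identity holds with
$$T(a,b):=\sum_{i<j}\frac{z_i^2-z_j^2}{z_i^2+z_j^2}\big(m_{ij}(a,b)-m_{ij}(b,a)\big).$$
Since $m_{ij}(e,b)=m_{ij}(b,e)=b_{ij}/2$, we have $T(e,b)=0$. Let $\hat a$ and $\hat b$ be the symmetric matrices with entries $\|a_{ij}\|$ and $\|b_{ij}\|$. Then $\|m_{ij}(a,b)\|\le(\hat a\hat b)_{ij}$, whence
$$\|T(a,b)\|^2\le2\|\hat a\hat b\|_F^2\le8\|a\|^2\|b\|^2.\qquad\square$$

## 3 The Algorithm with a General Scaling

### 3.1 The Central Path

We consider the strictly feasible pair
$$\min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in K\},$$
where $A$ has full row rank. A strictly feasible point is *centered* iff $x\circ s=\mu e$ for some $\mu>0$. As proximity measure we use
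$$\sigma(x,s;\mu):=\|P(x^{1/2})s/\mu-e\|.$$

### 3.2 The Search Directions

Throughout, $\psi$ is three times continuously differentiable on $]t_\psi,\infty[$, where $t_\psi<1$, and $\psi'>0$. Define
$$g(t):=\frac{\psi(1)-\psi(t)}{\psi'(t)},\qquad\rho(t):=g(t)-(1-t).$$
Then $\rho(1)=\rho'(1)=0$ and $\rho''(1)=\psi''(1)/\psi'(1)$. We fix $\tau>0$ and $M\ge1$ such that $1-2\tau>t_\psi$ and
$$|\rho'(1+t)|\le M|t|,\qquad|\rho(1+t)|\le Mt^2\qquad(|t|\le2\tau).\tag{1}$$

For a scaling $u\in\operatorname{int}K$, put $\tilde x:=P(u)x$, $\tilde s:=P(u^{-1})s$, and $h:=\tilde x\circ\tilde s/\mu$. The direction of [7, Eq. (24)] is defined by
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad\tilde x\circ P(u^{-1})\Delta s+\tilde s\circ P(u)\Delta x=\mu\,g(h).\tag{2}$$
The scaling is called *commutative* iff $\tilde x$ and $\tilde s$ operator commute. In LO, every scaling is commutative.

**Definition 3.1** Let $w$ be the NT scaling point of $x$ and $s$, and let $z:=(P(u)w)^{1/2}$. The condition number of $u$ at $(x,s)$ is $\kappa(u):=\lambda_{\max}(z)/\lambda_{\min}(z)$.

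The NT scaling $u=w^{-1/2}$ has $\kappa(u)=1$. The AHO scaling is $u=e$.

Since $z^2$ is the NT scaling point of $\tilde x$ and $\tilde s$, we may define
$$v:=\frac{P(z^{-1})\tilde x}{\sqrt\mu}=\frac{P(z)\tilde s}{\sqrt\mu},\qquad d_x:=\frac{P(z^{-1})P(u)\Delta x}{\sqrt\mu},\qquad d_s:=\frac{P(z)P(u^{-1})\Delta s}{\sqrt\mu}.$$
Put $p_v:=d_x+d_s$ and $q_v:=d_x-d_s$. The vectors $d_x$ and $d_s$ range over orthogonal complementary subspaces. Hence $p_v$ determines $q_v$, and $\|q_v\|=\|p_v\|$. Lemma 2.1 gives $\sigma(x,s;\mu)=\|v^2-e\|\ge\|v-e\|$. By Lemma 2.2, $h=Dv^2$, and the last equation of (2) becomes
$$v\circ p_v-T(v-e,q_v)=e-v^2+R,\qquad R:=D^{-1}\rho(h).\tag{3}$$

The *modified direction* is obtained by replacing $g(h)$ in (2) by $Dg(v^2)$. It satisfies (3) with $R:=\rho(v^2)$. In SDO, $Dg(v^2)$ is the symmetric part of $g(\tilde X\tilde S/\mu)$, whereas $g(h)$ applies $g$ to the symmetric part of $\tilde X\tilde S/\mu$. For $\psi(t)=t$, the two directions coincide.

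### 3.3 The Generic Algorithm

The algorithm is shown in Fig. 1. In [7], $\mu$ is updated after the step. From a centered start, this only inserts one zero step.

> **Input:** $\varepsilon>0$; a fixed $0<\theta\le\frac12$; a strictly feasible $(x^0,y^0,s^0)$; $\mu_0>0$.
>
> **for** $k=0,1,\dots$ **while** $r\mu_k\ge\varepsilon$ **do**
> - $\mu_{k+1}:=(1-\theta)\mu_k$;
> - choose a scaling $u_k$ and solve (2) with $\mu=\mu_{k+1}$;
> - $(x^{k+1},y^{k+1},s^{k+1}):=(x^k,y^k,s^k)+(\Delta x,\Delta y,\Delta s)$.

**Fig. 1** Algorithm

## 4 Analysis of the Algorithm

The first lemma describes one full step $(x_+,s_+)=(x+\Delta x,s+\Delta s)$.

**Lemma 4.1** *If $\sigma(x,s;\mu')\le1/8$ for some $\mu'>0$, then the linear system in (2) is nonsingular for every $u$. If $\sigma(x,s;\mu)$ and $\|R\|$ are both at most $1/8$, and $\omega$ is their sum, then the full step is strictly feasible and*
$$(v+d_x)\circ(v+d_s)=e+R+\zeta,\qquad\|\zeta\|\le8\omega^2.\tag{4}$$
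*Consequently, $\sigma(x_+,s_+;\mu)\le\|R\|+8\omega^2$. For the direction (2), moreover,*
$$\|P(u)x_+\circ P(u^{-1})s_+/\mu-e\|\le\|\rho(h)\|+8\kappa(u)\omega^2.\tag{5}$$

*Proof* If $\|v-e\|\le1/8$, the left side of (3) has norm at least $(1-4\|v-e\|)\|p_v\|\ge\|p_v\|/2$. The coefficients in (2) do not depend on $\mu$, so this proves nonsingularity.

It also gives $\|d_x\|,\|d_s\|\le\|p_v\|\le2\omega<\lambda_{\min}(v)$, which implies strict feasibility, and $\|d_x\|\|d_s\|\le2\omega^2$. By (3), the identity (4) holds with $\zeta=T(v-e,q_v)+d_x\circ d_s$. Hence $\|\zeta\|\le6\omega^2+2\omega^2$. The bound on $\sigma$ follows from Lemma 2.1. Finally, the element on the left of (5) equals $\rho(h)+P(z)d_x\circ P(z^{-1})d_s$, and Lemma 2.2 applies. □

Let us write $\beta:=\theta\sqrt r$, $\eta_*:=\sqrt{\beta/(32M)}$, and
$$\sigma_k:=\sigma(x^k,s^k;\mu_k),\qquad\eta_k:=\|P(u_k)x^k\circ P(u_k^{-1})s^k/\mu_k-e\|.$$
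Since $h-e=D(v^2-e)$, we always have $\eta_k\le\kappa(u_k)\sigma_k$.

**Lemma 4.2** *Let $\beta$ be smaller than a suitable constant depending on $\psi$. If $\sigma_k\le\beta$ and $\eta_k\le\eta_*$, then step $k$ is defined and strictly feasible, $\omega\le5\beta$, and*
$$\|R\|\le\|\rho(h)\|\le4M(\eta_k+\beta)^2\le\beta/2,\qquad\sigma_{k+1}\le\|R\|+200\beta^2\le\beta.$$
*The same holds for the modified direction, with $\sigma_k$ and $v^2$ in place of $\eta_k$ and $h$.*

*Proof* We may assume $2\beta\le\eta_*\le\tau/2$ and $\beta\le1/400$. After the update of $\mu$, we have $\|v^2-e\|\le2(\sigma_k+\beta)\le4\beta$ and $\|h-e\|\le2(\eta_k+\beta)\le4\eta_*$. By (1), $\|\rho(h)\|\le M\|h-e\|^2$. Now apply Lemma 4.1. □

**Theorem 4.1** *There is a constant $c_\psi>0$ with the following property. Let $\kappa\ge1$ and $\sigma_0\le\theta^2r$, and suppose that one of these conditions holds:*

(i) *$\theta\sqrt r\le c_\psi$, and either all scalings are commutative, or the modified direction is used with arbitrary scalings;*

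(ii) *$\theta\sqrt r\le c_\psi\kappa^{-1}$ and $\kappa(u_k)\le\kappa$ for all $k$;*

(iii) *$\theta\sqrt r\le c_\psi\kappa^{-2/3}$, $\kappa(u_k)\le\kappa$ for all $k$, and either $u_k$ is independent of $k$, or every simple component of $V$ has rank at most two.*

*Then all steps are defined and strictly feasible, and $\sigma_k\le\theta\sqrt r$. The algorithm stops after $O(\theta^{-1}\log(r\mu_0/\varepsilon))$ iterations with $\langle x,s\rangle\le2\varepsilon$.*

*Proof* We verify the hypotheses of Lemma 4.2 by induction, taking $c_\psi$ sufficiently small. The last assertion then follows from $\langle x^k,s^k\rangle\le\mu_k(r+\sqrt r\,\sigma_k)\le2r\mu_k$.

(i) For a commutative scaling, $\eta_k=\sigma_k\le\beta\le\eta_*$. For the modified direction, only $\sigma_k$ enters.

(ii) Let $M_1:=16M+200$. If $\sigma_k\le M_1\beta^2$, then $\eta_k\le\kappa M_1\beta^2\le\beta$. Lemma 4.2 gives $\sigma_{k+1}\le M_1\beta^2$.

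(iii) Here $\kappa\beta^2\le c_\psi^{3/2}\sqrt\beta$, so we may assume $400\kappa\beta^2\le\eta_*/2$. For a constant scaling, $\eta_0\le\kappa\beta^2$, and (5) gives $\eta_{k+1}\le\beta/2+200\kappa\beta^2\le\eta_*$.

Now let all simple components have rank at most two. Let $\Pi$ be the orthogonal projector onto the elements whose trace vanishes in each component. Then $D$ commutes with $\Pi$ and fixes its kernel. We claim that
$$\pi_k:=\|\Pi P((x^k)^{1/2})s^k\|/\mu_k\le400\beta^2.$$
This holds for $k=0$, and it implies $\eta_k\le\sigma_k+\kappa\pi_k\le\eta_*$.

On a component of rank two, $\Pi\rho(h)=\alpha\Pi h$, where $\alpha$ is the divided difference of $\rho$ at the two eigenvalues of $h$. By (1), $|\alpha|\le4M\eta_*\le1/4$. Hence $\Pi R=\alpha\Pi v^2$ on that component. As $\|\Pi v^2\|\le2\pi_k$, we obtain $\|\Pi R\|\le\pi_k/2$. Apply Lemma 2.1 in each component, with the mean eigenvalue as the scalar. Together with (4), this yields $\pi_{k+1}\le\pi_k/2+200\beta^2\le400\beta^2$. □

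## 5 Lower Bounds

In this section, $\psi''(1)\ne0$. Put $\rho_e(n):=\frac12(\rho(1+n)+\rho(1-n))$. We write $a\asymp b$ iff $a=O(b)$ and $b=O(a)$, and all implied constants depend only on $\psi$. Decreasing $\tau$, we may assume $|\rho_e(n)|\asymp n^2$ for $|n|\le\tau$. We fix an integer $J$ with
$$\sqrt J\,|\rho_e(\tau)|\ge6.\tag{6}$$

### 5.1 A Family of Problems

Split $\{1,\dots,r\}$ into sets $I_0,\dots,I_5$ of sizes $1,J,J,J,N$, and $r-3J-N-1$, where $N\ge36J$. We work with real symmetric $r\times r$ matrices and identify diagonal matrices with vectors, which are multiplied entrywise. Let $e_i$ be the indicator vector of $I_i$, and let
$$\ell:=e_0+e_1/\sqrt J+e_4/\sqrt N.$$
Let $\mathcal L$ be spanned by $\ell$ and the unit vectors indexed by $I_2\cup I_3\cup I_5$, and let $Q$ be the orthogonal projector onto $\mathcal L$. Choose $A$ with null space $\mathcal L$, $b=Ae$, and $c=e$. The start is $x^0=s^0=e$, $\mu_0=1$.

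Match the elements of $I_1$ with those of $I_2$, and also with those of $I_3$. Given $\chi\ge1$, let $\varphi\ge1$ solve $\varphi+\varphi^{-1}=2\chi$. For $j\in\{2,3\}$, let $u^{(j)}$ be the identity matrix, except on each matched pair in $I_1\times I_j$. There it is the $2\times2$ block with eigenvalues $\varphi^{\pm1/2}$ and eigenvectors $(1,\pm1)$.

This is an SDO problem, but it may also be posed on any algebra of block diagonal matrices containing the scalings. If only $u^{(2)}$ is used, blocks of order at most two suffice, so we have an SOCO problem. For $\chi=1$, we have an LO problem.

For a $2\times2$ block $u$ as above and $E=\operatorname{diag}(1,-1)$, we have $uE=Eu^{-1}$. Hence $uEu^{-1}+u^{-1}Eu=2\chi E$. For diagonal $x$ and $s$, it follows that
$$P(u^{(j)})x\circ P((u^{(j)})^{-1})s=G_j(xs).$$
Here $G_j$ preserves the mean of each matched pair in $I_1\times I_j$, multiplies its difference by $\chi$, and fixes all other entries.

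Let $u_k=u^{(j_k)}$, $\nu:=1/(1-\theta)$, and $f^k:=x^ks^k/\mu_k-e$. Define
$$h^k:=e+\nu(G_{j_k}f^k+\theta e),\qquad R^k:=G_{j_k}^{-1}\rho(h^k),\qquad p^k:=R^k-\nu(f^k+\theta e).$$
For diagonal directions, (2) is the LO Newton system
$$\Delta x\in\mathcal L,\qquad\Delta s\perp\mathcal L,\qquad x^k\Delta s+s^k\Delta x=\mu_{k+1}p^k,\tag{7}$$
and the full step gives
$$f^{k+1}=R^k+\Delta x\Delta s/\mu_{k+1}.\tag{8}$$
The system (7) has a unique diagonal solution. It is constant on each $I_i$, and $\Delta s=0$ on $I_2\cup I_3\cup I_5$. At all points considered below, $\sigma_k\le1/8$, so by Lemma 4.1 this is the only solution of (2). A subscript $i$ on a vector will denote its value on $I_i$.

In the first step, $p^0=g(\nu)e$, where $-g(\nu)\asymp\theta$ for $\theta\le1/2$. Moreover,
$$\Delta x=\mu_1Qp^0,\qquad\Delta s=\mu_1(p^0-Qp^0),\qquad(Qe)_i=\tfrac13(1+\sqrt J+\sqrt N)\,\ell_i\quad(i=0,1).\tag{9}$$
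Taking $i=0$ gives the following elementary obstruction.

**Lemma 5.1** *There is a constant $\beta_1$ such that $x^1\notin K$ whenever $N\ge r/2$ and $\theta\sqrt r\ge\beta_1$.*

### 5.2 Growth of the Residual

Now let $\theta\sqrt r\le\beta_1$, and let $\beta$ denote $\theta\sqrt N$. We use two patterns of scalings, labeled by $m$.

- For $m=2$, we take $j_k=2$ for all $k$.
- For $m=1$, we let $j_k$ alternate between $2$ and $3$.

Put $\gamma:=m/(2m-1)$ and $\Lambda:=\chi^\gamma\beta$. We restrict $\chi$ by $\Lambda_0\le\Lambda\le\Lambda_0^{100}$, where $\Lambda_0$ is a large constant. The implied constants will not depend on $\Lambda_0$. The symbol $o(1)$ refers to $\beta\to0$, hence $\chi\to\infty$, with $\Lambda_0$ fixed and uniformly in all other parameters.

The coordinates in $I_5$ evolve on their own. There $s^k_5=1$ and $f_5^{k+1}=\rho(\nu(1+f_5^k))$, so $|f_5^k|\le16M\theta^2$ by induction. They contribute at most $16M\theta\beta_1=o(1)$ to $\sigma_k$, and we omit them from all norms below.

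We follow the quantities
$$n_k:=\tfrac12\nu\chi\,(f^k_1-f^k_{j_k}),\qquad Z_k:=\chi^{1/(2m-1)}|n_k|,\qquad a_k:=\beta+\|f^k\|,$$
and $b_k:=\max\{\|x^k-e\|_\infty,\|s^k-e\|_\infty,1-\mu_{k+1}\}$. When $b_k$ is small, (7) and orthogonality give
$$\Delta x=Qp^k+O(b_k\|p^k\|),\qquad\Delta s=p^k-Qp^k+O(b_k\|p^k\|).\tag{10}$$
Furthermore,
$$h^k=e+n_k(e_1-e_{j_k})+O(a_k).\tag{11}$$
Suppose that $a_k=o(1)$ and $a_k\le|n_k|\le\tau$. Then (1), (11), and $\|G_j^{-1}\|\le1$ yield
$$R^k=\rho_e(n_k)(e_1+e_{j_k})+O(a_k|n_k|+n_k^2/\chi),\tag{12}$$
$$p^k=\rho_e(n_k)(e_1+e_{j_k})+O(a_k+n_k^2/\chi).\tag{13}$$
Thus a difference between matched entries, magnified by the scaling, returns as a common displacement of both. The next lemma shows that this feedback grows doubly exponentially.

**Lemma 5.2** *Let $\Lambda_0$ be sufficiently large, and then $\beta$ sufficiently small. Then step $0$ is strictly feasible and $Z_1\asymp\Lambda^2$. If $k\ge1$ and $|n_i|\le\chi^{-1/8}$ for $1\le i\le k$, then steps $0,\dots,k$ are strictly feasible, $a_{k+1}=o(1)$, $b_{k+1}=o(1)$, and*
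$$Z_{k+1}\asymp Z_k^{2m},\qquad Z_{k+1}\ge2Z_k.$$

*Proof* We also prove, in the same induction, that
$$a_k\le\Lambda^{-1/2}|n_k|^m.\tag{14}$$

In step $0$, we have $\|p^0\|=O(\beta)$ and $R^0=\rho(\nu)e$. Let $\alpha:=(Qe)_1$. By (9), $\alpha\ge2$ and $\alpha\asymp\sqrt N$. Hence, for $j=2,3$,
$$|f^1_1-f^1_j|=\mu_1g(\nu)^2\alpha(\alpha-1)\asymp\beta^2.$$
Therefore $|n_1|\asymp\chi\beta^2$, that is, $Z_1\asymp\Lambda^2$. Since $a_1=O(\beta)$ and $|n_1|^m\asymp\beta\Lambda^{2m-1}$, (14) holds for $k=1$.

Now let $k\ge1$. By induction, $2^{k-1}\Lambda\le Z_k\le\chi$, so $k=O(\log\chi)$. By (13) and (14), $\|p^i\|=O(\chi^{-1/8})$ for $i\le k$. Also $\theta\le\beta\le\chi^{-1/8}$. Applying (10) step by step, we get $b_i=O(\chi^{-1/8}\log\chi)=o(1)$ for $i\le k+1$. In particular, these steps are strictly feasible.

*Case $m=2$.* By (13) and (14),
$$p^k=\rho_e(n_k)\big(e_1+e_2+O(\Lambda^{-1/2})+o(1)\big).$$
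As $Q(e_1+e_2)=\frac{\sqrt J}{3}\ell+e_2$ has value $1/3$ on $I_1$, (10) gives
$$(\Delta x\Delta s)_1=\rho_e(n_k)^2\big(\tfrac29+O(\Lambda^{-1/2})+o(1)\big)\asymp n_k^4,\qquad(\Delta x\Delta s)_2=0.$$
On the other hand, $\chi(R^k_1-R^k_2)=\rho(h^k_1)-\rho(h^k_2)=O(n_k^2)$. This is $o(\chi n_k^4)$, because $\chi n_k^2=\chi^{1/3}Z_k^2\to\infty$. Hence (8) yields $|n_{k+1}|\asymp\chi n_k^4$.

*Case $m=1$.* Here $j_{k+1}\ne j_k$, so (12) and (14) give
$$R^k_1-R^k_{j_{k+1}}=\rho_e(n_k)\big(1+O(\Lambda^{-1/2})+o(1)\big).$$
Moreover, $\|\Delta x\Delta s\|=O(a_k^2+n_k^4)=O(n_k^2/\Lambda)+o(n_k^2)$. Hence (8) yields $|n_{k+1}|\asymp\chi n_k^2$.

In both cases, $Z_{k+1}\asymp Z_k^{2m}$, so $Z_k/Z_{k+1}=O(1/\Lambda)$ and $Z_{k+1}\ge2Z_k$. Also $\|f^{k+1}\|=O(n_k^2)$, so $a_{k+1}=O(|n_k|^m)=o(1)$. Finally, $|n_k|^m=O(|n_{k+1}|^m/\Lambda)$, which gives (14) for $k+1$. □

Doubly exponential growth could carry $h^k$ outside the domain of $\psi$ in one jump. We want a failure that does not depend on this domain, so we tune $\chi$.

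**Lemma 5.3** *For sufficiently small $\beta$, there are $k\ge2$ and $\chi$ with $\Lambda_0\le\Lambda\le\Lambda_0^{100}$ such that $|n_i|\le\chi^{-1/8}$ for $1\le i<k$ and $|n_k|=\tau$.*

*Proof* Let $B\ge1$ be a common constant for the two relations $\asymp$ in Lemma 5.2, and take $\Lambda_0\ge B^2$. Then $Z_{i+1}/B\ge(Z_i/B)^{2m}$ and $BZ_{i+1}\le(BZ_i)^{2m}$. Therefore
$$\Lambda^{(2m)^{i-1}}\le Z_i\le\Lambda^{3(2m)^{i-1}},\tag{15}$$
provided that $|n_1|,\dots,|n_{i-1}|\le\chi^{-1/8}$. The inequality $|n_i|\le\chi^{-1/8}$ means $Z_i\le\chi^\xi$, where $\xi:=1/(2m-1)-1/8>0$.

Let $\chi_0$ and $\chi_1$ correspond to $\Lambda=\Lambda_0$ and $\Lambda=\Lambda_0^{100}$. Let $k$ be the largest integer with $\Lambda_0^{3(2m)^{k-1}}\le\chi_0^\xi$. For small $\beta$, we have $k\ge2$ and $\chi_1\le\chi_0^2$. Call $\chi\in[\chi_0,\chi_1]$ *good* iff $|n_i|\le\chi^{-1/8}$ for $i<k$ and $|n_k|\le\tau$.

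By (15), $\chi_0$ is good. If $\chi_1$ were good, then (15) and the maximality of $k$ would give
$$Z_{k-1}\ge\Lambda_0^{100(2m)^{k-2}}>\chi_0^{100\xi/(12m^2)}\ge\chi_1^\xi,$$
a contradiction.

By Lemma 5.2, $n_i$ is continuous in $\chi$ at every point where $|n_1|,\dots,|n_{i-1}|\le\chi^{-1/8}$. Hence the good set is closed, and it has a largest element $\chi<\chi_1$. At this element, $\chi|n_{k-1}|^{2m}=O(\tau)$. Thus $|n_i|\le|n_{k-1}|=O(\chi^{-1/4})<\chi^{-1/8}$ for $i<k$. If also $|n_k|<\tau$, slightly larger values of $\chi$ would be good. Therefore $|n_k|=\tau$. □

### 5.3 Sharpness of the Bounds

**Theorem 5.1** *Let $\psi''(1)\neq0$. There are constants $C_\psi$ and $r_\psi$ with the following property. Let $r\ge r_\psi$, $\kappa\ge1$, $\gamma\in\{0,\frac23,1\}$, and*
$$C_\psi\,\kappa^{-\gamma}r^{-1/2}\le\theta\le\tfrac12 .$$
*Then there are a problem of rank $r$ with $x^0=s^0=e$, and scalings with $\kappa(u_k)\le\kappa$, for which, if $\varepsilon$ is small enough, the algorithm takes a well-defined full step that leaves the cone. One can take*

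(i) *for $\gamma=0$, an LO problem;*

(ii) *for $\gamma=2/3$, an SOCO or an SDO problem, with a constant scaling;*

(iii) *for $\gamma=1$, an SDO problem.*

*Proof* If $\theta\sqrt r\ge\beta_1$, apply Lemma 5.1 with $N=r-3J-1$ and $u_0=e$. Taking $C_\psi\ge\beta_1$, this settles (i).

Let $\theta\sqrt r<\beta_1$. Let $\beta_0$ be a constant so small that Lemmas 5.2 and 5.3 and the estimates below hold for $\beta\le\beta_0$. Take
$$N:=\min\{r-3J-1,\ \lfloor\beta_0^2/\theta^2\rfloor\}.$$
For large $r_\psi$, we have $N\ge36J$, $\beta\le\beta_0$, and $\theta\sqrt r=O(\beta)$. Use $m=2$ for (ii) and $m=1$ for (iii), with $k$ and $\chi$ from Lemma 5.3.

Steps $0,\dots,k-1$ are strictly feasible, and $a_k,b_k=o(1)$. By (11), the entries of $h^k$ lie in $[1-2\tau,1+2\tau]$, so step $k$ is defined. By (10) and (13), its entries on $I_0$ are
$$\Delta x_0=\tfrac13\sqrt J\rho_e(\tau)+o(1),\qquad\Delta s_0=-\tfrac13\sqrt J\rho_e(\tau)+o(1).$$
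By (6), one of $x_0^{k+1}$ and $s_0^{k+1}$ is at most $-1+o(1)$.

It remains to bound the scalings. At iterations $i\le k$, the NT scaling point is $\sqrt{x^i/s^i}=e+o(1)$ entrywise. Hence
$$\kappa(u_i)\le\sqrt2\,\varphi\le3\chi\le3(\Lambda_0^{100}/\beta)^{1/\gamma}.$$
This is at most $\kappa$ if $C_\psi$ is large enough. □

*Remark 5.1* The failure is due to the transformation. For $\psi(t)=t$, we have $\rho=0$, and Theorem 4.1(i) allows $\theta\asymp r^{-1/2}$ with all scalings. If the scaling is constant, $\kappa(u_k)\le\kappa$, and $\theta\sqrt r\asymp\kappa^{-2/3}$ with $\kappa$ large, then (5) even gives $\eta_k=O(\kappa^{-1/3})$ for the classical direction.

*Remark 5.2* The proofs in this section only use that the first update is $\theta$ and that the later ones form a prescribed sequence in $[0,\theta]$. Hence inserting a prescribed number of centering steps after each update does not help.

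We finally consider the unscaled direction, which is the system (22) of [7].

**Corollary 5.1** *Let $\psi''(1)\ne0$, $r\ge r_\psi$, $0<\varepsilon<1$, and $u_k=e$ for all $k$. Consider the problems of rank $r$ with a centered start whose eigenvalues are at most $1$. There are constants $c',C'>0$, depending only on $\psi$, such that:*

(i) *if $\theta\le c'r^{-3/2}\varepsilon^{1/3}$, the algorithm solves all these problems;*

(ii) *if $C'r^{-5/6}\varepsilon^{1/3}\le\theta\le1/2$, it leaves the cone on one of them before it stops.*

*Thus, for fixed $r$ and $\varepsilon\to0$, the best fixed update gives a worst-case number of $\Theta(\varepsilon^{-1/3}\log\frac1\varepsilon)$ iterations.*

*Proof* (i) Suppose that $\sigma_k\le\theta\sqrt r$ and $r\mu_k\ge\varepsilon$. Orthogonality gives
$$\langle x^k,s^0\rangle+\langle x^0,s^k\rangle=\langle x^k,s^k\rangle+r\mu_0\le3r\mu_0.$$
Since $s^0=\mu_0(x^0)^{-1}$, the eigenvalues of $x^0$ and $s^0$ are at least $\mu_0$. Hence $\operatorname{tr}x^k+\operatorname{tr}s^k\le3r$.

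Now $x^k=\sqrt{\mu_k}P(w^{1/2})v$ and $s^k=\sqrt{\mu_k}P(w^{-1/2})v$ with $\lambda_{\min}(v)\ge1/2$. So the eigenvalues of $w$ and $w^{-1}$ are at most $6r/\sqrt{\mu_k}$. Therefore $\kappa(e)\le6r^{3/2}\varepsilon^{-1/2}$ at iteration $k$, and the induction in Theorem 4.1(iii) continues with this value of $\kappa$.

(ii) Apply Theorem 5.1(ii) with $\kappa=\sqrt{r/(2\varepsilon)}$. Its constant scaling $u$ has extreme eigenvalues $\varphi^{\pm1/2}$, where $1\le\varphi\le\kappa$. Substitute
$$(x,s,\mu)\mapsto\big(P(u)x/\varphi,\ P(u^{-1})s/\varphi,\ \mu/\varphi^2\big).$$
The run becomes an unscaled run from the centered start $(u^2/\varphi,u^{-2}/\varphi)$, whose eigenvalues are at most $1$. At the failing step, $\mu_k\ge\mu_0/2$, because $k=0$ or $b_k=o(1)$. Hence $r\mu_k\ge r/(2\kappa^2)=\varepsilon$, so the algorithm has not stopped.

Finally, from $x^0=s^0=e$ the stopping rule requires at least $(2\theta)^{-1}\log(r/\varepsilon)$ iterations. □

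## 6 Conclusions and Remarks

We have determined how the safe fixed update of the algorithm in [7] depends on the scaling. Commutative scalings admit an update of order $1/\sqrt r$ for every smooth transformation. When $\psi''(1)\ne0$ and $r\ge r_\psi$, general scalings cost exactly a factor of order $\kappa^{2/3}$ in SOCO and $\kappa$ in SDO, and the unscaled method with a fixed update is not polynomial. The modified direction removes this loss.

Some questions remain. Our lower bounds concern full steps with prescribed updates, and the hard problem depends on $\theta$. They do not cover adaptive updates or line searches, and we have not tried to make $r_\psi$ small. The powers of $r$ in Corollary 5.1 do not match. It would also be interesting to find the exponents for nonlinear transformations with $\psi''(1)=0$.

## References

1. Nesterov, Y.E., Todd, M.J.: Primal–dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**(2), 324–364 (1998)
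2. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal–dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**(3), 746–768 (1998)
3. Monteiro, R.D.C.: Polynomial convergence of primal–dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Optim. **8**(3), 797–812 (1998)
4. Monteiro, R.D.C., Tsuchiya, T.: Polynomial convergence of primal–dual algorithms for the second-order cone program based on the MZ-family of directions. Math. Program. **88**, 61–83 (2000)
5. Schmieta, S.H., Alizadeh, F.: Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones. Math. Oper. Res. **26**(3), 543–564 (2001)
6. Darvay, Z.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
7. Wang, G.Q., Bai, Y.Q.: A new full Nesterov–Todd step primal–dual path-following interior-point algorithm for symmetric optimization. J. Optim. Theory Appl. **154**(3), 966–985 (2012)
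8. Darvay, Z., Rigó, P.R.: New interior-point algorithm for symmetric optimization based on a positive-asymptotic barrier function. Numer. Funct. Anal. Optim. **39**(15), 1705–1726 (2018)
9. Asadi, S., et al.: Full Nesterov–Todd step feasible interior-point algorithm for symmetric cone horizontal linear complementarity problem based on a positive-asymptotic barrier function. Optim. Methods Softw. (2020). doi:10.1080/10556788.2020.1734803
10. Illés, T., Rigó, P.R., Török, R.: Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl. **202**, 27–49 (2024)
11. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
12. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
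13. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
14. Schmieta, S.H., Alizadeh, F.: Extension of primal–dual interior point algorithms to symmetric cones. Math. Program. **96**(3), 409–438 (2003)
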